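# The Implicit Regularizer of Stochastic Rounding in Wide Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic rounding (SR) lets neural networks be trained without a high precision copy of the weights. Being unbiased, it is usually analyzed as a source of variance around the exact trajectory. We show that in a deep network it can change the objective being minimized, and we compute the new objective. We study wide, zero-initialized residual networks with a fixed readout, either linear or with ReLU activations and nonnegative inputs. Training uses a smooth convex loss, full-batch gradients, weight decay and a small learning rate, and only the stored weights are rounded. Under explicit conditions on the hyper-parameters, gradient descent with SR minimizes the loss plus an explicit convex penalty on the predictor $w$, to any prescribed accuracy over a prescribed finite horizon. For every fixed number format whose smallest positive value is at most one, the penalty at depth $L$ tends to a multiple of $\|w\|_p^p$ with $p=1+1/L$, as the width grows and the weight decay is scaled with it. We also determine the limiting penalty of AdamW with ternary weights. As an application, for linear activations and Gaussian inputs, the limit of gradient descent at fixed depth learns one relevant coordinate among $d$ from $\Theta(d^{2/(L+1)})$ samples. At logarithmic depth, polynomial width and polynomially many steps suffice to attain the Lasso rate.

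## 1 Introduction

Storing weights in low precision reduces the memory and communication costs of training. Nearest rounding erases small updates, so such training often relies on stochastic rounding, which preserves each update in expectation (Gupta et al., 2015; Croci et al., 2022).

Ozkara et al. (2025) found that language models trained in BF16 with SR can reach a better validation loss than mixed precision baselines. They also proposed that SR acts as an implicit regularizer. Their backward error analysis of gradient descent gives, at small learning rates, a weighted $\ell_1$ penalty on the gradient. That penalty is nonnegative and vanishes at stationary points, so it leaves the global minimizers unchanged. It therefore does not say which predictor SR selects, or whether that predictor can generalize better.

In this work we answer these questions for a class of deep networks. The networks are wide, residual and zero-initialized, and they are either linear or have ReLU activations and nonnegative inputs. They are trained with full-batch gradients, weight decay and a small learning rate. We analyze the actual rounding process, without replacing it by additive noise. Our contributions are the following.

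- **The regularizer.** Under explicit conditions on the hyper-parameters, gradient descent with SR minimizes $F(w)+R(w)$ to a prescribed accuracy over a finite horizon. Here $F$ is any smooth convex training loss, and $R$ is a convex penalty that does not depend on the data (Theorem 1). For a fixed format, growing width and suitably scaled weight decay, $R(w)$ tends to a multiple of $\sum_i|w_i|^{1+1/L}$ (Corollary 1).
- **AdamW.** For ternary weights, with Adam's $\epsilon$ scaled inversely with the width, we obtain the limiting penalty of AdamW with SR (Theorem 2).
- **Sample complexity.** For linear activations and Gaussian inputs, we determine how the number of samples needed to learn one coordinate depends on depth. At logarithmic depth we obtain the Lasso rate with polynomial resources (Theorem 3).

**Outline.** Section 2 recalls SR and explains the mechanism. Section 3 defines the network and the algorithms, and Section 4 states the results. All proofs are in the appendices.

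### 1.1 Related works

**Stochastic rounding.** Most analyses measure the harm done by rounding, through error floors (Li et al., 2017; Nikdan et al., 2026), scaling laws (Wang and Mahoney, 2026) or hitting times (Kim and Park, 2026). Li et al. (2017) viewed SR at small learning rates as a Markov chain on the grid, and we start from that view. Other work studies the effect of rounding on singular values (Ma et al., 2026), the tangent kernel of binary networks with latent weights (Zhang et al., 2022), and limits of dense low-bit training (*Threshold Kernels*, 2026). The closest statement to ours is Theorem 1 of Ozkara et al. (2025). It is a local expansion in the learning rate, whereas our results describe the outcome of training.

**Implicit regularization.** Sparse biases of gradient descent are known for diagonal parameterizations, with or without noise (Vaškevičius et al., 2019; Woodworth et al., 2020; HaoChen et al., 2021). Fully connected linear classifiers have an $\ell_2$ bias at every depth (Gunasekar et al., 2018). More generally, exact gradient descent with a fully connected input layer and a rotation invariant initialization cannot exploit sparsity (Ng, 2004; Warmuth et al., 2021, 2024). Our architecture and initialization are of this kind, so the preference for coordinates comes entirely from rounding.

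## 2 Motivation and Background

### 2.1 Formats and stochastic rounding

A *format* is a symmetric, locally finite subset of $\mathbb R$ that contains $0$ and a positive number. Integer, fixed-point and floating-point formats are examples. If $z$ lies between consecutive elements $z_-<z_+$, then

$$
Q_{SR}(z)=\begin{cases}z_+&\text{with probability }(z-z_-)/(z_+-z_-),\\ z_-&\text{otherwise.}\end{cases}
$$

Values outside the range of the format are clipped. Rounding is independent across entries and steps.

### 2.2 How unbiased errors create a bias

**Example (one layer).** Take a linear model with squared loss and no clipping. The update is affine, so the mean of the rounded iterates equals the exact iterate. By Jensen's inequality, SR cannot lower the expectation of any convex risk.

**Example (two layers).** Let $\Delta$ be the smallest positive element of the format, and let $z\in\mathbb R^d$ satisfy $\|z\|_\infty\le\Delta$. Then

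$$
\mathbb E\big[Q_{SR}(z)Q_{SR}(z)^\top\big]=zz^\top+\operatorname{diag}\big(\Delta|z_i|-z_i^2\big).
$$

For small $z$ the diagonal term dominates. In a linear network, the Gram matrix of one layer preconditions the change in the predictor caused by the next layer. The rounding variance of the first layer thus becomes a drift in the second, and this drift favors coordinates with large gradients.

We will show that each further layer contributes one more power of the gradient.

## 3 Gradient Descent and AdamW with SR

We consider a network of depth $L\ge2$ and even width $m$:

$$
h_1=W_1x,\qquad h_l=h_{l-1}+W_l\,\phi(h_{l-1})\quad(2\le l\le L),\qquad f_W(x)=\gamma\langle a,h_L\rangle .
$$

The matrices $W_1\in\mathbb R^{m\times d}$ and $W_2,\dots,W_L\in\mathbb R^{m\times m}$ are trained. The multiplier $\gamma>0$ and the readout $a\in\{\pm1\}^m$ are fixed, and half of the entries of $a$ are positive.

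Each of the $n$ training examples consists of an input $x$ and a loss $\ell:\mathbb R\to[0,\infty)$. Writing $\widehat{\mathbb E}$ for the training average, let

$$
\mathcal L(W)=\widehat{\mathbb E}\,\ell(f_W(x)),\qquad F(w)=\widehat{\mathbb E}\,\ell(\langle w,x\rangle).
$$

**Assumptions.**

1. Each $\ell$ is convex with a 1-Lipschitz derivative. This includes the squared and logistic losses.
2. Either $\phi(z)=z$, in which case we set $\rho=1$, or $\phi(z)=\max(z,0)$ and all inputs are entrywise nonnegative, in which case we set $\rho=1/2$. For ReLU, backpropagation uses any fixed $\phi'(0)\in[0,1]$.
3. The format of $W_1$ has smallest positive element $\Delta_1$. The format of each other layer $l$ has smallest positive element $\Delta_l=\Delta$, and $\Delta_1\le\Delta\le1$.

> **Algorithm 1: Training with stochastically rounded weights**
>
> **Require:** learning rate $\alpha>0$ and weight decay $\lambda>0$.
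>
> 1. Set $W^{(0)}=0$. For $t=0,1,\dots$, repeat steps 2 and 3.
> 2. For gradient descent, let $D^{(t)}=\nabla\mathcal L(W^{(t)})$. For AdamW, let $D^{(t)}=\widehat M_1/\sqrt{\widehat M_2+\epsilon}$ entrywise. Here $\widehat M_1,\widehat M_2$ are the bias-corrected moving averages of the gradient and its square, with parameters $\beta_1,\beta_2\in[0,1)$.
> 3. Set $W^{(t+1)}=Q_{SR}\big((1-\alpha\lambda)W^{(t)}-\alpha D^{(t)}\big)$.

As in the theory of Ozkara et al. (2025), gradients and moments are exact, and rounding is applied at the weight update.

## 4 Theoretical Analysis

We first determine the regularizer of gradient descent, then that of AdamW. We then study the effect on sample complexity.

### 4.1 Implicit regularization of gradient descent

Let $\tau=\gamma m/\lambda$, $\omega_0=1$, and $\omega_r=\Delta_1\Delta^{r-1}$ for $1\le r\le L$. Define

$$
b_1=\frac{\tau}{\Delta_1},\qquad b_r=\frac{\tau\omega_{r-1}}{\Delta}\quad(r\ge2),\qquad \nu_r(v)=\rho^{r-1}b_1\cdots b_r\frac{v^r}{r!}.
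$$

The quantity $\nu_r(v)$ will count paths of $r$ nonzero weights through a given set of layers, starting at an input whose gradient has size $v$. The regularizer is built from the polynomial

$$
\psi(v)=\gamma\sum_{r=1}^L\binom{L-1}{r-1}\omega_r\nu_r(v)
=\gamma\sum_{r=1}^L\binom{L-1}{r-1}(\rho\Delta_1)^{r-1}\Delta^{\frac{(r-1)(r-2)}2}\frac{(\tau v)^r}{r!},\tag{1}
$$

which is an increasing bijection of $[0,\infty)$. Set

$$
R_0(z)=\int_0^z\psi^{-1}(z')\,dz',\qquad R(w)=\sum_{i=1}^dR_0(|w_i|),\qquad \Phi=F+R .
$$

The function $\Phi$ is strictly convex and coercive.

**Theorem 1 (Implicit regularizer).** *There is an absolute constant $C$ such that the following holds under Assumptions 1–3. Let $T\ge1$ and $\delta\in(0,1)$, and choose $V>0$ with $V\psi(V)\ge F(0)+1$. Let*

$$
A\ge\max\Big\{2^L,\ d,\ T,\ 1/\delta,\ F(0),\ \max_x\|x\|_\infty,\ V,\ 1/V,\ \psi(V)\Big\},\tag{2}
$$

*where $x$ ranges over the training inputs. Put $\nu_{\min}=\min_r\nu_r(V)$, $\nu_{\max}=\max_r\nu_r(V)$ and $\nu_{\rm int}=\max_{r<L}\nu_r(V)$. Suppose that*

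$$
\nu_{\min}\ge A^C,\qquad m\ge A^C\nu_{\max}\nu_{\rm int},\qquad \alpha\lambda\le A^{-C}\nu_{\max}^{-2}.\tag{3}
$$

*Then, with probability at least $1-\delta$, gradient descent with SR satisfies the following at every step $t\le T/(\alpha\lambda)$. The network computes a linear function $\langle w_t,x\rangle$, on nonnegative inputs in the ReLU case, and*

$$
\Phi(w_t)-\min\Phi\le e^{-\alpha\lambda t}F(0)+\delta .
$$

The first term of $\psi$ is $m\gamma^2v/\lambda$. Alone, it would give the ridge penalty $\lambda\|w\|_2^2/(2m\gamma^2)$, which is the effect of weight decay when only $W_1$ is trained in exact arithmetic. Every other term contains the grid spacing. At large width, the last term can dominate however fine the format is.

**Corollary 1 (Every fixed format).** *Fix the training set, the depth $L$, a constant $\mu>0$, and one format for all layers with $\Delta\le1$. Let $m\to\infty$ with*

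$$
\gamma=m^{-1/2},\qquad \lambda=\mu\Big(\frac{\rho^{L-1}\Delta^{L(L-1)/2}}{L!}\Big)^{1/L}m^{\frac{L-1}{2L}},\qquad \alpha\lambda=o(1/m).
$$

*Define*

$$
\hat w=\arg\min_w\Big\{F(w)+\frac\mu p\|w\|_p^p\Big\},\qquad p=1+\frac1L.\tag{4}
$$

*For every $\delta>0$ there is $T_0$ such that, for every fixed $T>T_0$, gradient descent with SR satisfies*

$$
\Pr\Big[\,\|w_t-\hat w\|_2\le\delta\ \text{ whenever }T_0\le\alpha\lambda t\le T\,\Big]\longrightarrow1.\tag{5}
$$

The event in (5) includes the assertion that the network is linear at these steps. The exponent $p$ depends only on the depth.

**Remark.** For linear activations, exact gradient descent keeps $w_t$ in the span of the training inputs, whatever the hyper-parameters. When $n<d$, the minimizer (4) generally lies outside that span. With nearest rounding and condition (3), the network never leaves zero.

**Proof idea.** The nonzero weights form a random forest rooted at the input coordinates. Gradient steps create edges, and weight decay removes them. Let $g=\nabla F(w)$, and let $v_i$ be an exponential moving average of $|g_i|$. We show that the path counts in tree $i$ track $\nu_r(v_i)$ throughout training. One scalar per coordinate therefore summarizes all $L$ layers. For any comparator $u$, the function

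$$
\Psi_u=F(w)-F(u)+\sum_iv_i\big(\psi(v_i)-|u_i|\big)\tag{6}
$$

then satisfies $\dot\Psi_u\le-\Psi_u$ and $\Psi_u\ge\Phi(w)-\Phi(u)$, up to small errors.

### 4.2 Implicit regularization of AdamW

For $c,\kappa>0$, define

$$
R_{\rm Adam}(w)=\kappa\sum_{i=1}^d\int_0^{|w_i|}\frac{(z/c)^{1/L}}{\sqrt{1-(z/c)^{2/L}}}\,dz\qquad\text{if }\|w\|_\infty\le c,
$$

and set $R_{\rm Adam}(w)=\infty$ otherwise.

**Theorem 2 (AdamW).** *Fix the training set and $L,c,\kappa,\beta_1,\beta_2$. Under Assumptions 1–2, run AdamW with SR in the format $\{-1,0,1\}$, with*

$$
\gamma=m^{-1/2},\qquad\epsilon=\frac{\kappa^2}m,\qquad\lambda=m\Big(\frac{\rho^{L-1}\gamma}{c\,L!}\Big)^{1/L}.
$$

*Then the conclusion of Corollary 1 holds with $\hat w=\arg\min(F+R_{\rm Adam})$, where the limit in (5) is $\lim_{m\to\infty}\liminf_{\alpha\to0}$.*

Near zero, this penalty again behaves like $|w_i|^{1+1/L}$. As $\kappa\to0$, it becomes the constraint $\|w\|_\infty\le c$. This parallels the $\ell_\infty$ constraint on the weights that Xie and Li (2024) found for exact AdamW.

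### 4.3 Sample complexity under SR

In this subsection $\phi$ is the identity and $d\ge2$. The inputs are independent $N(0,I_d)$ vectors. The labels are $\langle w^*,x\rangle+\sigma\xi$ with independent $\xi\sim N(0,1)$, and the loss is half the squared error.

We first recall the standard obstruction for exact arithmetic (Ng, 2004; Warmuth et al., 2021). A learner is *rotation invariant* if rotating the training and test inputs together leaves the law of its prediction unchanged. Exact gradient descent on our network has this property for every choice of hyper-parameters. It keeps the property under i.i.d. Gaussian initialization or isotropic Gaussian update noise.

**Proposition 1.** *The output $\hat f$ of a rotation invariant learner satisfies $\mathbb E(\hat f(x)-\langle w^*,x\rangle)^2\ge(1-n/d)\|w^*\|_2^2$.*

**Theorem 3 (Depth and sample size).**

*(a) Let $w^*$ be the first basis vector, $\sigma=0$ and $n\ge4$. For every $\mu>0$, the limit $\hat w$ in Corollary 1 satisfies*

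$$
1-2\sqrt{\frac{n}{d^{2/(L+1)}}}\ \le\ \mathbb E\|\hat w-w^*\|_2^2\ \le\ 4\sqrt\mu+3\sqrt{\frac{(L+1)\,d^{2/(L+1)}}{n}} .
$$

*(b) There is an absolute constant $C'$ with the following property. Suppose that $w^*$ has at most $k\ge1$ nonzero entries, $\|w^*\|_2\le1$, $1/d\le\sigma\le1$, and $C'k\log d\le n\le d$. Take $L=\lceil3\log_2d\rceil$, the format $\{0,\pm\Delta_1\}$ for $W_1$, and the format $\{0,\pm1\}$ for the other layers. There are hyper-parameters depending only on $(d,n,\sigma)$, with width and number of steps $t$ both $d^{O(1)}$, for which gradient descent with SR gives*

$$
\|w_t-w^*\|_2^2\le C'\frac{\sigma^2k\log d}{n}
$$

*with probability at least $1-C'/d$.*

At fixed depth, part (a) shows that $\Theta(d^{2/(L+1)})$ samples are necessary and sufficient for a small constant error, once $\mu$ is small. This exponent is familiar from explicit $p$-norm algorithms (Gentile, 2003). The rate in (b) is that of the Lasso (Bickel et al., 2009). Here both arise from an unbiased implementation of a rotation invariant update.

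## 5 Conclusion

For wide, zero-initialized residual networks, we identified the objective that small-step training with SR and weight decay minimizes. Rounding variance in each layer changes the drift of the later layers. For gradient descent, the result in the wide limit is an $\ell_{1+1/L}$ penalty.

The analysis covers a regime in which most weights are zero and the others have the smallest representable magnitude. The exponents in our polynomial bounds are not optimized. For BF16, the width required by our proof is far beyond practical sizes, and we do not claim to explain the language model experiments of Ozkara et al. (2025). Dense initialization, mini-batch noise and nonlinear predictors are not covered.

---

# Appendix

## A Stochastic Rounding as a Branching Process

Let $\eta=\alpha\lambda$. To treat both optimizers, we study the update

$$
W\leftarrow Q_{SR}\Big((1-\eta)W-\frac{\eta\tau}{m}H\big(\nabla\mathcal L(W)/\gamma\big)\Big),\tag{7}
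$$

where $H$ acts entrywise. There are two cases.

- $H(z)=z$ and $\tau=\gamma m/\lambda$. This is gradient descent.
- $H(z)=z/\sqrt{z^2+\kappa^2}$, $\tau=m/\lambda$ and $\Delta_1=\Delta=1$. Here we also require $A\ge1/\kappa$.

In both cases $|H(z)|\le A|z|$ and $H(\omega_rz)=\omega_rH(z)$. The quantities $b_r,\nu_r,\psi$ are defined from $\tau$ as in Section 4.1.

In this appendix $V>0$ is arbitrary, $A$ satisfies (2), and $\nu_{\min}\ge1$. We write $A^{O(1)}$ for a quantity bounded by an absolute power of $A$. That power never depends on $C$ or on the tolerance $\zeta$ introduced below.

### A.1 The forest process

We define a continuous-time Markov process on forests with roots $1,\dots,d$. Roots have type $\emptyset$ and are *fertile*. Every other node has a type $S\subseteq\{1,\dots,L\}$ containing $1$, a mark in $\{\pm1\}$, and a flag saying whether it is fertile. Its generation is $|S|$.

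Let $Z_{i,S}$ be $\gamma\omega_{|S|}$ times the sum of the marks of the nodes of type $S$ in tree $i$. Set

$$
w_i=\sum_SZ_{i,S},\qquad g=\nabla F(w),\qquad y_i=|H(g_i)|.
$$

A *slot* is a root paired with layer $l=1$, or a fertile node of type $S\neq\emptyset$ paired with a layer $l>\max S$. Initially there are only roots. Two kinds of events occur.

- **Birth.** A slot in tree $i$ produces a child of type $S\cup\{l\}$ at rate $b_ry_i$, where $r=|S|+1$. The child has mark $-\operatorname{sign}g_i$ and is fertile with probability $\rho$.
- **Deletion.** Each non-root node is deleted at rate $1$, together with its descendants.

Time is denoted by $s$. Define $v_i$ by $\dot v_i=y_i-v_i$ and $v_i(0)=0$. Let $N_{i,S}$ and $N^{\rm f}_{i,S}$ count all nodes and fertile nodes of type $S$ in tree $i$. For $r=|S|\ge1$, define the *errors*

$$
\frac{N_{i,S}-\nu_r(v_i)}{\nu_r(v_i+V)}\qquad\text{and}\qquad\frac{N^{\rm f}_{i,S}-\rho\nu_r(v_i)}{\rho\nu_r(v_i+V)}.\tag{8}
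$$

There are $d2^L$ errors. Fix $\zeta\in(0,1/2]$. Let $\theta$ be the first time at which some error has absolute value at least $\zeta$ or some $v_i\ge V$. Put $\bar\theta=\min(\theta,T)$.

**Bounds before $\theta$.** We have

$$
|Z_{i,S}|\le\gamma\omega_r\big(\nu_r(v_i)+\zeta\nu_r(2V)\big),\qquad |w_i|\le\psi(v_i)+\zeta\psi(2V),\tag{9}
$$

and $\psi(2V)\le2^L\psi(V)\le A^2$. Nonnegativity and smoothness give $\ell'(0)^2\le2\ell(0)$. Hence there is a deterministic $G=A^{O(1)}$ with

$$
A\,\max_x\|x\|_\infty\;\widehat{\mathbb E}|\ell'(\langle w,x\rangle)|\le G .
$$

In particular $|g_i|\le G$ and $y_i\le G$.

Note that $\nu_1'=b_1$ and $\nu_r'=\rho b_r\nu_{r-1}$ for $r\ge2$. So the sum of $b_r$ over the slots of tree $i$ that produce a given type of generation $r$ is within $\zeta\nu_r'(2V)$ of $\nu_r'(v_i)$. This has two consequences. First, since $\nu_r'(2V)\le A^{O(1)}\nu_r(V)$,

$$
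\sum_{\text{slots}}b_rG\le\Lambda:=A^{O(1)}\nu_{\max},\qquad\sum_{\text{slots with }l<L}b_rG\le\Lambda':=A^{O(1)}\nu_{\rm int},\tag{10}
$$

where we take $\Lambda'\le\Lambda$. Second, the generator $\mathcal A$ of the process, including the flow of $v$, satisfies

$$
\mathcal Aw_i=-K_iH(g_i)-\sum_S|S|Z_{i,S},\qquad |K_i-\psi'(v_i)|\le\zeta\psi'(2V)\le A^{O(1)}\zeta .\tag{11}
$$

All counts and rates are bounded before $\theta$, which justifies the uses of Dynkin's formula below.

### A.2 Coupling with the network

**Lemma 1.** *The iterates of (7) and the forest process can be coupled so that, outside an event of probability at most*

$$
\frac\delta4+A^{O(1)}\Big(\eta\nu_{\max}^2+\frac{\nu_{\max}\nu_{\rm int}}m\Big),
$$

*the following holds whenever $\theta>T$. For every $t\le T/\eta$, we have $f_{W^{(t)}}(x)=\langle w(\eta t),x\rangle$ on all inputs allowed by Assumption 2. Moreover, at most $A^{O(1)}\nu_{\max}$ weight changes occur in these steps.*

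*Proof.* Write $(l,k,j)$ for the entry $W_l[k,j]$, viewed as an edge from $j$ into unit $k$. A unit is *fresh* if it has never had a nonzero incoming entry in a layer below $L$. An entry is *free* if $l<L$ and $k$ is fresh, or if $l=L$ and the entry is zero.

Call a step *regular* if it does exactly one of three things: it changes nothing, it sets one nonzero entry to zero, or it sets one free entry to $\pm\Delta_l$.

**Step 1: the forward pass.** Suppose all steps so far were regular. Then each unit has received at most one entry in the layers below $L$. Call a nonzero entry $(l,k,j)$ *live* if $l=1$, or if $j$ has a live incoming entry in an earlier layer. Its parent is the root $j$ in the first case and that incoming entry in the second. Its type is the set of layers on its path from the root.

The following facts hold by induction over steps and layers.

- A live entry of generation $r$ in tree $i$ adds $\pm\omega_rx_i$ to its unit. Other entries add nothing.
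- Call a live entry fertile if $\phi$ is the identity or this sign is positive. Only columns corresponding to slots have nonzero gradients. Hence new entries attach only to slots, and fresh units have no outgoing entries.
- When a live entry is erased, its descendants are disconnected permanently, because a unit never becomes fresh again.

Give a live entry into unit $k$ the mark $a_k$ times the sign above. The live entries then form a forest as in Section A.1, and $f_W(x)=\langle w,x\rangle$.

**Step 2: the backward pass.** By (10) and Markov's inequality, with probability at least $1-\delta/4$ the forest process has at most $U=8T\Lambda/\delta$ births before $\bar\theta$, of which at most $U'=8T\Lambda'/\delta$ are in layers below $L$. Consider a step before $\theta$ at which these bounds still hold, all earlier steps were regular, and the two histories agree.

The derivative of $f_W(x)$ with respect to $(l,k,j)$ is $\gamma B_{l,k}\,\phi(h_{l-1,j})$, with $x_j$ in place of the last factor when $l=1$. Here

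$$
B_L=a,\qquad B_{l-1}=B_l+\phi'(h_{l-1})\odot W_l^\top B_l .
$$

A free entry has $B_{l,k}=a_k$. If its column is a slot of tree $i$ that produces generation $r$, its gradient is $\pm\gamma a_k\omega_{r-1}g_i$, with the sign of the parent. It therefore becomes nonzero with probability

$$
\eta\,b_ry_i/m.\tag{12}
$$

The new entry adds $-a_k\operatorname{sign}(g_i)\,\omega_rx_i$ to unit $k$. Its mark is $-\operatorname{sign}g_i$, and it is fertile for a fraction $\rho$ of the $m$ rows. If all rows were free, (12) would reproduce the birth rates exactly.

In general, $|B_{l,k}|$ is at most the number of paths of nonzero entries that start at $k$ and have increasing layers, counting the empty path. A nonempty path is determined by its last entry and its length. So the sum of $\max_x|B_{l,k}|$ over non-fresh units is at most $U'+LU\le2LU$. In layer $L$ there are at most $U$ non-free entries, each with $|B_{L,k}|=1$. Also $b_r\le b_1\le A\nu_{\rm int}$.

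It follows that the absolute gradient updates of all non-free entries, measured in units of $\Delta_l$, sum to at most $\eta\Xi$, where

$$
\Xi=\frac{2LU\Lambda'+Ub_1G}{m}\le A^{O(1)}\frac{\nu_{\max}\nu_{\rm int}}{m}.
$$

The probabilities (12) that are missing because an entry is not free also sum to at most $\eta\Xi$.

**Step 3: one step.** Put $P=\eta(\Lambda+U+1)$. We may assume $\Xi\le1$ and $P\le1/2$, since otherwise the lemma is trivial. Then every updated entry lies in $[-\Delta_l,\Delta_l]$, which justifies (12). Each nonzero entry moves toward zero without crossing it. It is erased with probability $\eta$, up to perturbations whose absolute values sum to at most $\eta\Xi$.

Entries change independently, with probabilities summing to at most $P$. Two or more change with probability at most $P^2$. Record the outcome of the step as a forest event, no forest event, or an irregular step. Its law is within $O(P^2+\eta\Xi)$, in total variation, of the law that selects each forest event with probability $\eta$ times its rate and otherwise selects no event.

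The first event of the forest process in the next interval of length $\eta$, or its absence, has a law within $O(P^2)$ of that same law. A second event occurs in the interval, before $\theta$, with probability at most $P^2$. Couple the outcomes maximally and sum the failure probabilities over at most $T/\eta$ steps. This gives the stated bound. On success there are at most $2U$ weight changes. ∎

### A.3 Concentration of the forest

We use the martingale method for fluid limits (Darling and Norris, 2008). The difficulty is that one deletion can remove a large subtree. Let $\Gamma_w$ be the sum, over all possible events, of the rate times the squared jump of $w$.

**Lemma 2.** *For every error $e$ in (8),*

$$
\mathbb E\,e(\bar\theta)^2\le\frac{A^{O(1)}}{\nu_{\min}},\qquad\text{and}\qquad\mathbb E\int_0^{\bar\theta}\Gamma_w\,ds\le\frac{A^{O(1)}}{\nu_{\min}} .
$$

*Proof.* Fix an error belonging to tree $i$ and type $S$, with $r=|S|$, and drop the index $i$. Let $S_j$ consist of the $j$ smallest elements of $S$. A node is *counted at level $j$* if it is fertile and has type $S_j$. If $e$ is the first kind of error in (8), we drop the fertility requirement at level $r$.

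Let $n_j$ be the number of nodes counted at level $j$, with $n_0=1$. Each counted node at level $j-1$ produces counted children at rate $\tilde b_jy$. Here $\tilde b_j=\rho b_j$, except that $\tilde b_r=b_r$ when the requirement is dropped. Set

$$
q_j=\frac{j!}{\tilde b_1\cdots\tilde b_j(v+V)^j},\qquad e_j=q_jn_j-\Big(\frac v{v+V}\Big)^j .
$$

Then $e_0=0$, $e_r=e$, and each $e_j$ with $j\ge1$ is one of the errors. Before $\theta$ we have $q_jn_j\le2$, and $q_j\le2/\nu_{\min}$ for $j\ge1$. Moreover,

$$
\tilde b_jq_j=\frac{jq_{j-1}}{v+V},\qquad\dot q_j=-jq_j\frac{y-v}{v+V},\qquad\mathcal An_j=\tilde b_jy\,n_{j-1}-jn_j.\tag{13}
$$

**Step 1: the drift.** Substituting (13) gives

$$
\mathcal Ae_j=\frac j{v+V}\big(y\,e_{j-1}-(y+V)e_j\big).
$$

Let $\Gamma$ be the sum, over events, of the rate times $\sum_j(\text{jump of }e_j)^2$. Since $\sum_je_je_{j-1}\le\sum_je_j^2$, we have $\mathcal A\sum_{j=1}^re_j^2/j\le\Gamma$. Hence

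$$
\mathbb E\,e(\bar\theta)^2\le L\,\mathbb E\int_0^{\bar\theta}\Gamma\,ds.\tag{14}
$$

**Step 2: births.** By (13), their contribution to $\Gamma$ is

$$
\sum_{j=1}^r\tilde b_jy\,n_{j-1}q_j^2\le\chi:=\frac{4L^2G}{V\nu_{\min}} .
$$

**Step 3: deletions.** For a counted node $o$ at level $1$, define

$$
M_o=\sum q_j/j,\qquad M_o'=\sum q_j\le LM_o .
$$

Both sums run over the counted nodes in the subtree of $o$, with $j$ denoting the level. Put $Y=\sum_oM_o^2$.

Deleting a counted node $o'$ in this subtree lowers $M_o$ by some $J_{o'}\le M_o$. Deleting an uncounted node changes no $n_j$. A node at level $j$ is removed by exactly $j$ possible deletions, so $\sum_{o'}J_{o'}=M_o'$. The contribution of deletions to $\Gamma$ is therefore at most $L^2\sum_{o'}J_{o'}^2\le L^3Y$.

We now bound $\mathcal AY$. By (13), the flow and the births together give $M_o$ a drift of at most

$$
M_o'\Big(\frac y{v+V}-\frac{y-v}{v+V}\Big)\le\frac{M_o'}2 .
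$$

Their contribution to the drift of $M_o^2$ is thus at most $M_oM_o'$, apart from squared birth jumps. Deletions contribute

$$
\sum_{o'}\big(J_{o'}^2-2M_oJ_{o'}\big)\le-M_oM_o' .
$$

These two bounds cancel. The squared birth jumps, including those that create new nodes at level $1$, contribute at most $\chi$ in total. So $\mathcal AY\le\chi$, and $\mathbb EY(\min(s,\theta))\le\chi s$.

We conclude that $\mathbb E\int_0^{\bar\theta}\Gamma\,ds\le\chi T+L^3\chi T^2$. With (14), this proves the first claim.

Finally, an event changes only one coordinate of $w$, and it either only adds or only removes nodes. The jump of $w$ is therefore at most $\psi(2V)$ times the largest jump of an error. Summing the bound on $\Gamma$ over the $d2^L$ errors proves the second claim. ∎

## B Implicit Regularization of Gradient Descent

### B.1 Proof of Theorem 1

Here $H$ is the identity, so $y_i=|g_i|$. Recall $\Psi_u$ from (6).

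**Lemma 3.** *Before $\theta$, for every $u\in\mathbb R^d$,*

$$
\mathcal A\Psi_u+\Psi_u\le-\sum_i\psi'(v_i)(y_i-v_i)^2+A^{O(1)}(\zeta+\Gamma_w).
$$

*Proof.* Along each coordinate, $F$ has an $A^2$-Lipschitz derivative. So (11) gives

$$
\mathcal AF(w)\le-\sum_i\Big(K_iy_i^2+g_i\sum_S|S|Z_{i,S}\Big)+A^2\Gamma_w .
$$

Convexity gives $F(w)-F(u)\le\sum_i(g_iw_i+y_i|u_i|)$. Dropping the index $i$, we also have

$$
\Big(\frac d{ds}+1\Big)\big[v(\psi(v)-|u|)\big]=y\big(\psi(v)-|u|\big)+v\psi'(v)(y-v).
$$

When these three relations are added, the terms in $u$ cancel. Coordinate $i$ contributes at most

$$
-Ky^2+y\sum_S(|S|-1)|Z_S|+y\psi(v)+v\psi'(v)(y-v).
$$

By (9) and (1), $\sum_S(|S|-1)|Z_S|\le v\psi'(v)-\psi(v)+L\zeta\psi(2V)$. Using (11) for $K$, the contribution is at most

$$
-\psi'(v)\big(y^2-2yv+v^2\big)+A^{O(1)}\zeta .
$$

Summing over $i$ proves the lemma. ∎

Let $\mathcal M$ be the martingale part of $F(w)$, stopped at $\bar\theta$. It is also the martingale part of every $\Psi_u$.

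A birth changes $w$ by $\gamma\omega_r\le\psi(V)/\nu_r(V)\le A$. A deletion changes it by at most $2\psi(2V)$. Hence each jump of $F(w)$ is at most $A^{O(1)}$ times the jump of $w$. Lemma 2 then gives $\mathbb E\mathcal M(\bar\theta)^2\le A^{O(1)}/\nu_{\min}$.

By Lemma 2 and the inequalities of Doob and Markov, with probability at least $1-A^{O(1)}/(\zeta^2\nu_{\min})$ we have

$$
\sup_{s\le\bar\theta}|\mathcal M(s)|\le\zeta,\qquad\int_0^{\bar\theta}\Gamma_w\,ds\le\zeta,\qquad|e(\bar\theta)|<\zeta\ \text{ for all errors }e.\tag{15}
$$

Work on this event. The process $\Psi_u-\mathcal M$ is absolutely continuous. By Lemma 3, its derivative is at most $-(\Psi_u-\mathcal M)+A^{O(1)}(\zeta+\Gamma_w)$. Integrating gives, for all $u$ and all $s\le\bar\theta$,

$$
\Psi_u(s)\le e^{-s}\big(F(0)-F(u)\big)+A^{O(1)}\zeta.\tag{16}
$$

Take $\zeta=A^{-C_1}$ for a sufficiently large absolute constant $C_1$. With $u=0$, (16) gives $\Psi_0(\bar\theta)<1$. Thus $v_i\psi(v_i)<F(0)+1$, and so $v_i<V$, at time $\bar\theta$. Together with (15) and right-continuity, this shows that $\theta>T$.

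Since $R_0$ is convex and $R_0'(\psi(v))=v$,

$$
R_0(\psi(v_i))-R_0(|u_i|)\le v_i\big(\psi(v_i)-|u_i|\big).
$$

Also $\psi(2V)\ge2\psi(V)$, so (9) gives $|w_i|\le\psi(2V)$. On $[0,\psi(2V)]$ we have $R_0'\le2V$. Using (9) again,

$$
R_0(|w_i|)\le R_0(\psi(v_i))+2V\zeta\psi(2V).
$$

Therefore $\Phi(w)-\Phi(u)\le\Psi_u+A^{O(1)}\zeta$. For $C_1$ large enough, (16) and $F\ge0$ yield

$$
\Phi(w(s))-\min\Phi\le e^{-s}F(0)+\delta\qquad(s\le T).
$$

Finally, choose $C$ in (3) large compared with $C_1$. Then (15) fails with probability at most $\delta/2$, and the exceptional event of Lemma 1 has probability at most $\delta/2$. Setting $w_t=w(\eta t)$ completes the proof. ∎

### B.2 Proof of Corollary 1

The stated scaling gives $\tau=\Theta(m^{1/(2L)})$. By (1), the coefficient of $v^L$ in $\psi$ equals $\mu^{-L}$, and all other coefficients tend to zero. Hence $\psi^{-1}(z)\to\mu z^{1/L}$ locally uniformly. So $\Phi$ converges locally uniformly to the objective $\Phi_\infty$ in (4).

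Fix $V$ with $V(V/\mu)^L\ge F(0)+1$. Then $\nu_r(V)=\Theta(m^{r/(2L)})$, so

$$
\nu_{\min}\to\infty,\qquad\nu_{\max}\nu_{\rm int}=\Theta\big(m^{1-1/(2L)}\big),\qquad\nu_{\max}^2=\Theta(m).
$$

For any fixed horizon and accuracy, $A$ can be chosen independently of $m$, and (3) holds for all large $m$. On the event in the proof of Theorem 1, the iterates $w_t$ stay bounded by (9).

Since $\Phi_\infty$ is strictly convex and coercive, it exceeds its minimum by some positive gap outside the ball of radius $\delta$ around $\hat w$. Choose $T_0\ge1$ so that $e^{-T_0}F(0)$ is less than half this gap. Applying Theorem 1 with an arbitrarily small accuracy parameter proves (5). ∎

## C Proof of Theorem 2

We use the second case of Appendix A, with $V=1$. Then $\psi(v)\to cv^L$ coefficientwise and $\nu_r(1)=\Theta(m^{r/(2L)})$.

**Step 1: removing the moment buffers.** Update (7) is AdamW with $\widehat M_1,\widehat M_2$ replaced by the current gradient and its square. Fix $m$. There are finitely many ternary networks, so all gradients are bounded.

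If the weights have been constant for $j$ steps, the bias-corrected moments differ from the current gradient and its square by $O(\max(\beta_1,\beta_2)^j)$. Since $\epsilon>0$, the same bound holds for the difference between the two update directions.

In the ternary format, $Q_{SR}(z)$ and $Q_{SR}(z')$ can be coupled to disagree with probability at most $|z-z'|$. Summing geometric series, AdamW and (7) can be coupled to agree through any fixed number of weight changes, except with probability $O(\alpha)$. The constant may depend on $m$ and on that number. Lemma 1 bounds the number of changes independently of $\alpha$. It therefore suffices to analyze the forest process.

**Step 2: the wide limit.** Since $|H|<1$, we always have $v_i<V$. For each fixed $\zeta$, Lemma 2 gives $\Pr[\theta\le T]\to0$. It also shows, by Doob's inequality, that the martingale part of $w$ tends to zero uniformly in probability.

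By (9), the terms $Z_{i,S}$ with $|S|<L$ tend to zero. So (11) becomes

$$
\mathcal Aw_i=-cLv_i^{L-1}H(g_i)-Lw_i+O(\zeta)+o(1).
$$

Apply Grönwall's inequality, and then let $\zeta\to0$. The process $(w,v)$ converges in probability, uniformly on $[0,T]$, to the solution of

$$
\dot v_i=|H(g_i)|-v_i,\qquad\dot w_i=-L\big(cv_i^{L-1}H(g_i)+w_i\big),\qquad v(0)=w(0)=0.\tag{17}
$$

**Step 3: convergence of (17).** We have

$$
\frac d{ds}(cv_i^L)=L\big(cv_i^{L-1}|H(g_i)|-cv_i^L\big).
$$

Comparison with the equation for $w_i$ gives $|w_i|\le cv_i^L\le c$. Thus $g$ is bounded, and $v_i$ stays in a compact subinterval of $[0,1)$.

Let $E=F(w)+R_{\rm Adam}(cv^L)$, with the power taken entrywise. The scalar penalty has derivative $H^{-1}(v_i)$ at $cv_i^L$. Hence

$$
\dot E=-L\sum_i\Big[cv_i^{L-1}\big(|g_i|-H^{-1}(v_i)\big)\big(H(|g_i|)-v_i\big)+\big(c|g_i|v_i^L+g_iw_i\big)\Big].
$$

Both terms in each bracket are nonnegative. By LaSalle's invariance principle, both vanish along every trajectory in the limit set of (17).

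Along such a trajectory $v_i^{L-1}\dot v_i=0$. So $v_i$ is constant, and $v_i=|H(g_i)|$. The vanishing of the second term, together with $|w_i|\le cv_i^L$, now gives

$$
w_i=-c\operatorname{sign}(g_i)\,|H(g_i)|^L .
$$

This is the optimality condition for the strictly convex function $F+R_{\rm Adam}$. Therefore $w(s)\to\hat w$. Choose $T_0$ so that $\|w(s)-\hat w\|_2\le\delta/2$ for all $s\ge T_0$. Steps 1 and 2, with Lemma 1 applied at an arbitrarily small failure probability, finish the proof. ∎

## D Sample Complexity

Let $X\in\mathbb R^{n\times d}$ be the design matrix, and let $\Pi$ be the projection onto its row space.

### D.1 Proof of Proposition 1

By rotation invariance, the risk depends on $w^*$ only through its norm. We may therefore draw $w^*$ uniformly from the corresponding sphere. Given the data and $\Pi w^*$, the vector $(I-\Pi)w^*$ has a symmetric law. Averaging over its sign shows that the risk is at least $\mathbb E\|(I-\Pi)w^*\|_2^2\ge(1-n/d)\|w^*\|_2^2$. ∎

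### D.2 Proof of Theorem 3(a)

Let $q=L+1$, the conjugate exponent of $p$.

*Lower bound.* The vector $\Pi w^*$ has zero training loss, so

$$
\|\hat w\|_2\le\|\hat w\|_p\le\|\Pi w^*\|_p\le d^{1/p-1/2}\|\Pi w^*\|_2 .
$$

Since $\mathbb E\|\Pi w^*\|_2\le\sqrt{n/d}$, we get $\mathbb E\|\hat w\|_2\le\sqrt n\,d^{-1/q}$. Now use $\|\hat w-w^*\|_2^2\ge1-2\|\hat w\|_2$.

*Upper bound.* Comparing with $w^*$ in (4) gives $\|\hat w\|_p\le1$ and $\|X(\hat w-w^*)\|_2^2\le2n\mu$. Let $X_1$ be the first column of $X$. Let $z$ collect the inner products of $X_1/\|X_1\|_2$ with the other columns. Then $z$ is standard Gaussian and independent of $X_1$.

Taking the inner product of $X(\hat w-w^*)$ with $X_1/\|X_1\|_2$ and applying Hölder's inequality gives

$$
\|X_1\|_2(1-\hat w_1)\le\sqrt{2n\mu}+\|z\|_q .
$$

We have $\mathbb E\|z\|_q\le\sqrt q\,d^{1/q}$ and $\mathbb E\|X_1\|_2^{-1}\le(n-2)^{-1/2}\le\sqrt{2/n}$. Finally, $\|\hat w\|_2\le1$ implies $\|\hat w-w^*\|_2^2\le2(1-\hat w_1)$. Combining these bounds proves the claim. ∎

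### D.3 Proof of Theorem 3(b)

Let $\mu=8\sigma\sqrt{(\log d)/n}$. For $C'$ large, $d^{-3/2}\le\mu\le1$.

**The data.** Let $\xi\in\mathbb R^n$ be the noise vector. Gaussian tail bounds give, with probability $1-O(1/d)$,

$$
\frac\sigma n\|X^\top\xi\|_\infty\le\frac\mu2,\qquad F(0)\le4,\qquad\max_x\|x\|_\infty\le d .
$$

Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-c_1e^{-c_2n}$ for absolute $c_1,c_2>0$,

$$
\frac{\|Xz\|_2}{\sqrt n}\ge\frac{\|z\|_2}4-9\sqrt{\frac{\log d}n}\,\|z\|_1\qquad\text{for all }z\in\mathbb R^d.\tag{18}
$$

We condition on these events.

**The hyper-parameters.** Set $\tau=L/(\mu\Delta_1)$. Then (1) reads

$$
\psi(v)=\frac\gamma{\Delta_1}\sum_{r=1}^L\binom{L-1}{r-1}\frac{(Lv/\mu)^r}{r!}.
$$

Choose $\gamma/\Delta_1$ so that $\psi(4\mu)=1$. The resulting $\psi$ does not depend on $\Delta_1$.

For $v\ge\mu$, the numbers $(Lv/\mu)^r/r!$ are nondecreasing in $r\le L$. So $\psi(v)$ lies between its last term and $2^{L-1}$ times that term. It follows that $2^L\psi(v)\le\psi(4v)\le4^L\psi(v)$. In particular,

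$$
\psi(\mu)\le d^{-3},\qquad d^3\le\psi(16\mu)\le4^L .
$$

Take $V=16\mu$, $\delta=\mu^2/d$ and $T=1+\log(4/\mu^2)$. Then $V\psi(V)\ge F(0)+1$, and (2) holds with some $A=d^{O(1)}$ that depends on neither $\Delta_1$ nor the data. Furthermore,

$$
\Delta_1^{-2}\le\nu_r(V)=\frac{(16L)^r}{\Delta_1^2\,r!}\le e^{16L}\Delta_1^{-2}.
$$

We can therefore satisfy (3) with $1/\Delta_1$, $m$ and $1/\eta$ all equal to $d^{O(1)}$. Set $\lambda=\gamma m/\tau$, $\alpha=\eta/\lambda$ and $t=\lfloor T/\eta\rfloor$. By Theorem 1, with probability at least $1-1/d$,

$$
\Phi(w_t)\le\Phi(w^*)+2\mu^2.\tag{19}
$$

**The estimate.** We follow the usual Lasso argument (Bickel et al., 2009). Let $z=w_t-w^*$.

On the support of $w^*$ we have $|w_i^*|\le\psi(4\mu)$, so convexity gives $R_0(|w_i^*|)-R_0(|w_{t,i}|)\le4\mu|z_i|$. Off the support, $R_0(|z_i|)\ge\mu|z_i|-\mu\psi(\mu)$. Also $d\mu\psi(\mu)\le\mu^2$ and

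$$
F(w_t)-F(w^*)\ge\frac{\|Xz\|_2^2}{2n}-\frac\mu2\|z\|_1 .
$$

Substituting these bounds into (19) yields

$$
\frac{\|Xz\|_2^2}n+\mu\|z\|_1\le10\mu\sqrt k\,\|z\|_2+6\mu^2 .
$$

If $\|z\|_2\le\mu$, we are done. Otherwise the right side is at most $16\mu\sqrt k\|z\|_2$, and so $\|z\|_1\le16\sqrt k\|z\|_2$. For $C'$ large, (18) then gives $\|Xz\|_2/\sqrt n\ge\|z\|_2/8$. Hence $\|z\|_2\le1024\,\mu\sqrt k$, which is the stated bound. ∎
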